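# A LOCAL-TO-GLOBAL PRINCIPLE FOR KUHN-TUCKER POINTS AND THE TOPOLOGY OF EFFICIENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with locally Lipschitz vector optimisation problems with inequality, equality and convex geometric constraints. We assume a constraint qualification, compact level sets and a connected feasible set. We prove that if the Kuhn-Tucker points of the problem and of all its subproblems with fewer objectives are locally weakly efficient, then they are weakly efficient. A necessary and sufficient local condition for all of them to be efficient is also given. Under either condition the efficient set, which need not be closed, is connected and has the Čech cohomology of the feasible set. For semialgebraic data the two sets are homotopy equivalent. If only the Kuhn-Tucker points of the full problem are known to be efficient, these conclusions hold for the weakly efficient set but can fail for the efficient set. The proofs rest on an alternative theorem which provides a feasible descent deformation instead of a descent direction.

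## 1. Introduction

A solution of a vector optimisation problem must be compared with every feasible point, whereas the Kuhn-Tucker conditions examine one point only. It is therefore important to know for which problems these conditions are sufficient. We consider the following problem (VOP):

$$\text{Minimise } f(x):=(f_1(x),\dots,f_m(x))\ \text{ subject to}$$
$$g_j(x)\le 0\quad (j=1,\dots,k),\qquad h_s(x)=0\quad (s=1,\dots,l),\qquad x\in S,$$

where $S\subset\mathbb R^n$ and all functions are locally Lipschitz. The feasible set is denoted by $S_1$. A feasible point is efficient if no feasible point improves one objective without worsening another. It is weakly efficient if no feasible point improves all the objectives.

Following Hanson's introduction of invexity [12], Martin [16] characterised the smooth scalar programs whose Kuhn-Tucker points are all minimisers. Vector versions appear in [1, 14, 17]. Sach, Lee and Kim [20] treated problem (VOP) itself. They showed, under a closedness assumption, that its Kuhn-Tucker points are all efficient exactly when it is GKT-pseudoinvex-infine. This property requires certain directions to exist at every feasible point which is not efficient. It is thus a global hypothesis, and two questions remain. Can the sufficiency of the Kuhn-Tucker conditions be recognised from local information? What does it imply for the set of solutions?

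For scalar problems the first question belongs to critical point theory [7, 15, 19]; see also the boundary conditions of Bestuzheva and Hijazi [5] for problems with two degrees of freedom. Critical point theory for vector functions was started by Smale [21] and extended to nonsmooth maps in [9].

The second question has been studied under convexity assumptions. On a compact convex feasible set, continuous quasiconvex objectives have a connected weakly efficient set (Warburton [24]), and continuous semistrictly quasiconvex objectives have a connected efficient set (Benoist [3]). In the space of objective values, the efficient frontier is contractible for convex sets (Peleg [18]) and for simply shaded sets (Benoist [4]). Strongly convex problems are treated in [11].

The aim of this paper is to answer both questions with no convexity assumption on $f$, $g$, $h$ or $S_1$. We assume that $S$ is convex, that the level sets of $f$ are compact and that a constraint qualification holds.

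In Section 4 we prove that, on a connected feasible set, the sufficiency of the Kuhn-Tucker conditions for (VOP) and all its subproblems with fewer objectives is equivalent to a local condition (Theorem 4.1). For two nondegenerate smooth objectives with equality constraints, the subproblems need not be examined (Theorem 4.2). For three objectives they cannot be left out (Example 4.1).

In Section 5 we show that the local condition forces the efficient set to carry the whole topology of the connected feasible set (Theorem 5.2). If the Kuhn-Tucker conditions are sufficient for the full problem alone, the same is true of the weakly efficient set (Theorem 5.1). The latter result uses only strictly positive multipliers, and it shows that some feasible sets admit no nondegenerate problem of this kind (Corollary 5.1). All these results are derived from an alternative theorem established in Section 3.

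Let us observe that the equality constraints are allowed to be nonsmooth and that each has a single multiplier. In this situation a point which violates the Kuhn-Tucker conditions need not admit one descent direction valid for all subgradients. In [20] the passage to such a direction requires $h$ to be of class $C^1$. Our alternative theorem avoids this requirement.

## 2. Preliminaries

For $x,y\in\mathbb R^m$ we write $x\leqq y$ if $x_i\le y_i$ for all $i$, and $x<y$ if $x_i<y_i$ for all $i$. Let $I=\{1,\dots,m\}$ and $e=(1,\dots,1)$, and let $e_1,\dots,e_m$ be the unit vectors. A set $D\subset\mathbb R^m$ is a *lower set* if $y'\leqq y\in D$ implies $y'\in D$.

For a nonempty $A\subset I$, problem $(\mathrm{VOP})_A$ has the objectives $f_A=(f_i)_{i\in A}$ and the feasible set $S_1$. A point is *locally* (weakly) efficient if it is (weakly) efficient among the feasible points in some neighbourhood of it. The efficient and weakly efficient sets of (VOP) are denoted by $E$ and $W$. The set $W$ is closed.

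We denote the Clarke subdifferential, tangent cone and normal cone [8] by $\partial$, $T_S$ and $N_S$, and we put $J_0(x)=\{j:g_j(x)=0\}$. Unless the contrary is stated, the following assumptions are in force throughout the paper.

$(\mathrm H_1)$ The set $S$ is closed and convex, $f,g,h$ are locally Lipschitz on an open set containing $S$, and $S_1\neq\emptyset$. For every $a\in\mathbb R^m$ the set $X(a):=\{x\in S_1:f(x)\leqq a\}$ is compact.

$(\mathrm H_2)$ If $x\in S_1$, $\mu_j\ge0$ $(j\in J_0(x))$, $r\in\mathbb R^l$ and
$$0\in\sum_{j\in J_0(x)}\mu_j\partial g_j(x)+\sum_s r_s\partial h_s(x)+N_S(x),$$
then $\mu=0$ and $r=0$.

For smooth data and $S=\mathbb R^n$, assumption $(\mathrm H_2)$ is the Mangasarian-Fromovitz condition.

For $x\in S_1$ let $\Lambda(x)$ be the set of all $\lambda\geqq0$ with $\sum_i\lambda_i=1$ such that, for some $\mu\geqq0$ and $r\in\mathbb R^l$,
$$0\in\sum_i\lambda_i\partial f_i(x)+\sum_{j\in J_0(x)}\mu_j\partial g_j(x)+\sum_s r_s\partial h_s(x)+N_S(x).\tag{2.1}$$
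We call $x$ a *Kuhn-Tucker point of* $(\mathrm{VOP})_A$ if some $\lambda\in\Lambda(x)$ has support exactly $A$. Thus, as in [20], a Kuhn-Tucker point of (VOP) has strictly positive multipliers for all the objectives.

Problem (VOP) is *GKT-pseudoinvex-infine* at $x\in S_1$ [20] if either $x$ is efficient or the following holds. For every choice of $u_i\in\partial f_i(x)$, $v_j\in\partial g_j(x)$ $(j\in J_0(x))$ and $w_s\in\partial h_s(x)$, there is $\eta\in T_S(x)$ such that all $\langle u_i,\eta\rangle\le0$, at least one of them strictly, all $\langle v_j,\eta\rangle\le0$ and all $\langle w_s,\eta\rangle=0$. By [20, Theorems 4.1 and 4.1′], this property implies the statement "if $x$ is a Kuhn-Tucker point then $x$ is efficient", and is equivalent to it when $N_S(x)$ is polyhedral.

**LEMMA 2.1.** *The graph of $\Lambda$ is closed.*

PROOF. Let $x^\nu\to x$ and $\lambda^\nu\to\lambda$, where $\lambda^\nu\in\Lambda(x^\nu)$ has multipliers $(\mu^\nu,r^\nu)$. Eventually $J_0(x^\nu)\subset J_0(x)$. The subdifferentials are locally bounded, and they and $N_S$ have closed graphs. If $(\mu^\nu,r^\nu)$ were unbounded, dividing (2.1) by its norm and passing to the limit along a subsequence would contradict $(\mathrm H_2)$. Hence a subsequence converges, and (2.1) holds in the limit. ∎

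We will see in Remark 3.1 that $S_1$ is locally contractible. Being locally compact, it is then a Euclidean neighbourhood retract [10, Section IV.8], so its open subsets have the homotopy type of CW complexes. Whitehead's theorem gives the following criterion, in which $B^q$ is the closed unit ball of $\mathbb R^q$ and $\partial B^0=\emptyset$.

**(W)** *Let $V$ be open in $S_1$. Suppose that for each $q\ge0$ every continuous map $(B^q,\partial B^q)\to(S_1,V)$ is homotopic, through such maps, to a map into $V$. Then the inclusion $V\subset S_1$ is a homotopy equivalence.*

**DEFINITION 2.1.** A set $M\subset S_1$ is a *spine* of $S_1$ if every neighbourhood of $M$ in $S_1$ contains an open neighbourhood $V$ of $M$ whose inclusion in $S_1$ is a homotopy equivalence.

**LEMMA 2.2.** *Let $M$ be a spine of $S_1$. Then*

(1) *The inclusion $M\subset S_1$ induces isomorphisms in Čech cohomology. In particular, $M$ is connected if $S_1$ is connected.*

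(2) *If $M$ and $S_1$ are semialgebraic, the inclusion is a homotopy equivalence.*

PROOF. (1) The Čech cohomology of any subset of a metric space is the direct limit of the cohomology of its open neighbourhoods [22].

(2) Map $\mathbb R^n$ onto an open ball by a semialgebraic homeomorphism. Triangulate the closed ball so that $S_1$ and $M$ are unions of open simplices [6, Theorem 9.2.1]. In the barycentric subdivision, let $C$ be the full subcomplex spanned by the barycentres of the open simplices lying in $M$. Then $C\subset M$.

Let $O$ consist of the points of $S_1$ which have a positive barycentric coordinate at some vertex of $C$. It is an open neighbourhood of $M$. The linear deformation of $O$ onto $C$ keeps each point in its original open simplex until the final moment. Hence it takes place in $S_1$ and keeps $M$ in $M$. Let $\pi:O\to M$ be its final map.

Take $V\subset O$ as in Definition 2.1 and let $\iota:M\to V$ be the inclusion. Then $\pi\iota$ is homotopic to the identity of $M$. The map $\iota\pi|_V$ is homotopic in $S_1$ to the inclusion of $V$, which is a homotopy equivalence, so $\iota\pi|_V$ is homotopic to the identity of $V$. Therefore $\iota$ is a homotopy equivalence, and so is $M\subset S_1$. ∎

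## 3. An alternative theorem

We first construct a continuous correction onto a perturbed feasible set. For systems of equations, continuous selections of solutions were obtained in [2]. The vector field used below is a pseudo-gradient field of the kind introduced for Lipschitz functions in [7].

**LEMMA 3.1.** *Let $G=(G_1,\dots,G_p)$ be locally Lipschitz, and let $x_0\in S$ satisfy $G(x_0)\leqq0$ and $h(x_0)=0$. Assume that $(\mathrm H_2)$ holds at $x_0$ with $G$ in place of $g$. Put*
$$P(x,b)=\big\|\big((G(x)-b)^+,\,h(x)\big)\big\|,$$
*where the norm is Euclidean and $u^+$ is the positive part of $u$. Then there are $\kappa>0$, a neighbourhood $O$ of $(x_0,0)$ in $S\times\mathbb R^p$ and a continuous map $R:O\to S$ such that*
$$P(R(x,b),b)=0,\qquad \|R(x,b)-x\|\le P(x,b)/\kappa.\tag{3.1}$$

PROOF. Where $P>0$, define the unit vector $(\mu,r)=((G(x)-b)^+,h(x))/P(x,b)$ and the compact convex set
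$$\Gamma(x,b)=\sum_j\mu_j\partial G_j(x)+\sum_s r_s\partial h_s(x).$$
The map $\Gamma$ is upper semicontinuous. The function $(u,v)\mapsto\|(u^+,v)\|$ is of class $C^1$ where it is positive, so the chain rule [8, Theorem 2.3.9] gives $\partial_xP(x,b)\subset\Gamma(x,b)$.

There are $\delta,\kappa>0$ such that $\operatorname{dist}(0,\Gamma(x,b)+N_S(x))>\kappa$ on
$$\Sigma=\{(x,b)\in S\times\mathbb R^p:\ \|x-x_0\|<\delta,\ \|b\|<\delta,\ P(x,b)>0\}.$$
Otherwise a limit of the unit vectors $(\mu,r)$ would contradict the assumption at $x_0$. Here we use that $\mu_j=0$ near $(x_0,0)$ whenever $G_j(x_0)<0$.

Fix $(x,b)\in\Sigma$ and let $w$ be the point of least norm in $\Gamma(x,b)+N_S(x)$. The vector $v=-w/\|w\|$ lies in $T_S(x)$ and satisfies
$$\max_{\xi\in\Gamma(x,b)}\langle\xi,v\rangle<-\kappa.\tag{3.2}$$
Since $S$ is convex, we may perturb $v$, keeping (3.2), so that $\|v\|<1$ and $v=c(z-x)$ with $c>0$ and $z\in S$. For $(x',b')\in\Sigma$ near $(x,b)$, the vector $c(z-x')\in T_S(x')$ also has norm less than $1$ and satisfies (3.2) at $(x',b')$. A locally Lipschitz partition of unity now gives a locally Lipschitz field $v(x,b)\in T_S(x)$ on $\Sigma$ which satisfies $\|v\|\le1$ and (3.2).

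Let $O=\{(x,b)\in S\times\mathbb R^p:\|b\|<\delta,\ \|x-x_0\|+P(x,b)/\kappa<\delta\}$. If $P(x,b)=0$, put $R(x,b)=x$. Otherwise consider the maximal solution of
$$\dot y=v(y,b),\qquad y(0)=x,$$
which stays in $S$ by Nagumo's invariance theorem. Along it $P(y,b)$ decreases at rate at least $\kappa$, while $\|\dot y\|\le1$. So $\|y-x_0\|+P(y,b)/\kappa$ does not increase, and the solution converges in finite time to a point $R(x,b)$. At this point $P=0$, since otherwise the solution could be continued. Moreover,
$$\|R(x,b)-y(t)\|\le P(y(t),b)/\kappa.\tag{3.3}$$

This proves (3.1), and hence the continuity of $R$ where $P=0$. At any other point, choose $t$ so that $P(y(t),b)$ is small. The continuous dependence of $y(t)$ on $(x,b)$ and the estimate (3.3) then give the continuity of $R$. ∎

**REMARK 3.1.** Take $G=g$ and $b=0$. Applying $R$ to the segments which join nearby feasible points to $x_0$, we see that $S_1$ is locally contractible. In particular, $S_1$ is path connected if it is connected.

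**THEOREM 3.1.** *Let $F=(F_1,\dots,F_q)$ be locally Lipschitz and let $x_0\in S_1$. Consider the following statements:*

(a) *Inclusion (2.1) holds at $x_0$, with $F$ in place of $f$, for some nonzero $\lambda\geqq0$, some $\mu\geqq0$ and some $r$.*

(b) *There is $C>0$ such that for each $\varepsilon>0$ there are continuous maps $\tau:S_1\to[0,\varepsilon]$ and $H:S_1\times[0,1]\to S_1$ with $\tau(x_0)>0$, $\tau(x)=0$ for $\|x-x_0\|\ge\varepsilon$, and*
$$\|H(x,t)-x\|\le Ct\tau(x),\qquad F(H(x,t))\leqq F(x)-t\tau(x)e.$$

*Then at least one of* (a) *and* (b) *holds.*

PROOF. Suppose that (a) fails. By $(\mathrm H_2)$, Lemma 3.1 applies to $G=(F-F(x_0),g)$. Choose a continuous $\tau\geq 0$ with $\tau(x_0)>0$ whose values and support are sufficiently small. For $x\in S_1$ near $x_0$ put
$$H(x,t)=R\big(x,\ (F(x)-F(x_0)-t\tau(x)e,\ 0)\big),$$
and put $H(x,t)=x$ elsewhere. The corresponding value of $P$ is $\sqrt q\,t\tau(x)$. So the two definitions agree where $\tau=0$, and (3.1) gives (b) with $C=\sqrt q/\kappa$. ∎

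**COROLLARY 3.1.** *Let $Q\subset S_1$ be compact, and suppose that statement* (a) *of Theorem 3.1 fails at every point of $Q$. Then there is a continuous $H:S_1\times[0,1]\to S_1$ such that $H(x,0)=x$ and $F(H(x,t))\leqq F(x)$ for all $x$ and $t$, and $F(H(x,1))<F(x)$ for $x\in Q$.*

PROOF. Cover $Q$ by finitely many sets $\{\tau_\nu>0\}$ given by Theorem 3.1, and compose the corresponding maps $H_\nu(\cdot,t)$. Each of these maps either fixes a given point or strictly lowers all components of $F$. For $t=1$, a point of $Q$ with $\tau_\nu>0$ has its values lowered either before the $\nu$-th step or at that step. ∎

For $a\in\mathbb R^m$ let us introduce the Chebyshev function and its set of active indices:
$$\varphi_a(x)=\max_{i\in I}\,(f_i(x)-a_i),\qquad I(x,a)=\{i:f_i(x)-a_i=\varphi_a(x)\}.$$
By $(\mathrm H_1)$, the lower level sets of $\varphi_a$ in $S_1$ are compact. We call $x\in S_1$ *$a$-critical* if some $\lambda\in\Lambda(x)$ has its support in $I(x,a)$. The set of $a$-critical points is closed by Lemma 2.1. By Theorem 3.1 with $F=f_{I(x,a)}$, it contains all local minimisers of $\varphi_a$ on $S_1$.

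**COROLLARY 3.2.** *Let $Q\subset S_1\times\mathbb R^m$ be a compact set of pairs $(x,a)$ in which $x$ is not $a$-critical. Then there is a continuous $H:S_1\times\mathbb R^m\times[0,1]\to S_1$ such that $H(x,a,0)=x$ and $\varphi_a(H(x,a,t))\le\varphi_a(x)$ everywhere, and the inequality is strict for $(x,a)\in Q$ and $t=1$.*

PROOF. Let $(x_0,a_0)\in Q$. Apply Theorem 3.1 to $F=f_{I(x_0,a_0)}$, with $\varepsilon$ so small that $I(x,a)\subset I(x_0,a_0)$ whenever $\|x-x_0\|\le(1+C)\varepsilon$ and $\|a-a_0\|\le\varepsilon$. Let $\sigma:\mathbb R^m\to[0,1]$ be continuous, with $\sigma(a_0)=1$ and $\sigma(a)=0$ for $\|a-a_0\|\ge\varepsilon$.

The point $H(x,t\sigma(a))$ equals $x$ if $t\sigma(a)\tau(x)=0$. In general its value of $\varphi_a$ is at most $\varphi_a(x)-t\sigma(a)\tau(x)$. It remains to compose finitely many such maps, as in Corollary 3.1. ∎

## 4. Local conditions for the efficiency of Kuhn-Tucker points

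In this section we assume that $S_1$ is connected. We will use the following local condition.

**(LC)** *For every nonempty $A\subset I$, each Kuhn-Tucker point of $(\mathrm{VOP})_A$ is locally weakly efficient for $(\mathrm{VOP})_A$.*

The proof of the next lemma is a mountain pass argument (compare [19]). The critical points are not assumed to be isolated.

**LEMMA 4.1.** *Under* (LC), *every $a$-critical point is a global minimiser of $\varphi_a$ on $S_1$.*

PROOF. Write $\varphi=\varphi_a$. An $a$-critical point $x$ is a Kuhn-Tucker point of $(\mathrm{VOP})_A$ for some $A\subset I(x,a)$. By (LC) it is a local minimiser of $\varphi$. So the $a$-critical points are exactly the local minimisers.

For $c\in\mathbb R$ put $Y_c=\{x\in S_1:\varphi(x)<c\}$, and let $M_c$ be the set of $a$-critical points with value $c$. The set $\{\varphi\le c\}$ is the disjoint union of the compact sets $\operatorname{cl}Y_c$ and $M_c$. By compactness of the level sets, any neighbourhood of this union contains $Y_{c'}$ for some $c'>c$.

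Let $x^*$ be a global minimiser. Assume to the contrary that $x_0$ is $a$-critical and $c_0:=\varphi(x_0)>\varphi(x^*)$. Separating $\operatorname{cl}Y_{c_0}$ from $M_{c_0}$ by disjoint open sets, we see that no path in $Y_c$ joins $x^*$ to $x_0$ when $c$ is slightly larger than $c_0$. Let $b$ be the supremum of the numbers $c>c_0$ with this property. It is finite because $S_1$ is path connected. No path in $Y_b$ joins the two points, since such a path would lie in $Y_c$ for some $c<b$.

The compact set $\operatorname{cl}Y_b\cap\{\varphi=b\}$ contains no $a$-critical point. Corollary 3.2 therefore gives a deformation $H$ which does not increase $\varphi$ and whose final map sends $\operatorname{cl}Y_b$ into $Y_b$. Choose disjoint open sets $O_1\supset\operatorname{cl}Y_b$ and $O_2\supset M_b$ such that this final map sends $O_1$ into $Y_b$.

For some $c>b$ we have $Y_c\subset O_1\cup O_2$. A path in $Y_c$ joins $x^*$ to $x_0$, and it must lie in $O_1$. Its image under the final map of $H$, together with the tracks of its endpoints, joins $x^*$ to $x_0$ in $Y_b$. This is a contradiction. ∎

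Let us put
$$U=f(S_1)+\mathbb R^m_+,\qquad \Omega=f(S_1)+\operatorname{int}\mathbb R^m_+ .$$
The set $U$ is closed by $(\mathrm H_1)$, the set $\Omega$ is open, and $a\in\Omega$ if and only if $\min_{S_1}\varphi_a<0$.

**LEMMA 4.2.** *Assume* (LC). *Let $Z$ be a compact metric space, and let $a:Z\to\Omega$ and $\xi_0:Z\to S_1$ be continuous. Then there is a homotopy $\xi_t:Z\to S_1$, $0\le t\le1$, such that for all $p\in Z$*
$$\varphi_{a(p)}(\xi_t(p))\le\varphi_{a(p)}(\xi_0(p)),\qquad f(\xi_1(p))<a(p).$$
*Moreover, every nonempty level set $X(a)$ is a spine of $S_1$, and hence is connected.*

PROOF. Let $M=\max_p\varphi_{a(p)}(\xi_0(p))$. By Lemma 4.1, Corollary 3.2 applies to the compact set
$$Q=\{(x,a):a\in a(Z),\ 0\le\varphi_a(x)\le M\}.$$
The resulting deformation lowers $\varphi_a$ on $Q$ by at least some $\delta>0$ and never raises it. Repeating it more than $M/\delta$ times gives $\xi_t$.

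Taking $a(\cdot)$ constant and using (W), we find that the inclusion of $\{x\in S_1:f(x)<a\}$ in $S_1$ is a homotopy equivalence for each $a\in\Omega$. If $X(a)\ne\emptyset$, the sets $\{f<a+\varepsilon e\}$, $\varepsilon>0$, are of this form, and by $(\mathrm H_1)$ they are a basis of neighbourhoods of $X(a)$. ∎

**THEOREM 4.1.** *Let $S_1$ be connected. Consider the following statements, each of which is required for every nonempty $A\subset I$:*

(a) *Each Kuhn-Tucker point of $(\mathrm{VOP})_A$ is locally weakly efficient for $(\mathrm{VOP})_A$.*

(b) *Each Kuhn-Tucker point of $(\mathrm{VOP})_A$ is weakly efficient for $(\mathrm{VOP})_A$.*

(c) *Each feasible point at which $f_A$ has the same value as at some Kuhn-Tucker point of $(\mathrm{VOP})_A$ is locally efficient for $(\mathrm{VOP})_A$.*

(d) *Each Kuhn-Tucker point of $(\mathrm{VOP})_A$ is efficient for $(\mathrm{VOP})_A$.*

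(e) *Problem $(\mathrm{VOP})_A$ is GKT-pseudoinvex-infine at every feasible point.*

*Then*

(1) (a) ⇔ (b).

(2) (c) ⇔ (d); *and* (d) ⇔ (e) *if $S$ is polyhedral.*

(3) *All five statements are equivalent if $f$ and $h$ are of class $C^1$, $S=\mathbb R^n$ and the inequality constraints are absent.*

PROOF. The implications (b) ⇒ (a), (d) ⇒ (c) and (c) ⇒ (a) are clear. The equivalence (d) ⇔ (e) is the result of [20] recalled in Section 2. Observe that (a) is condition (LC).

(a) ⇒ (b): Let $x_0$ be a Kuhn-Tucker point of $(\mathrm{VOP})_A$, and suppose that $f_A(y)<f_A(x_0)$ for some $y\in S_1$. Choose $a\in\mathbb R^m$ with
$$a_A=f_A(x_0),\qquad a_i>\max\{f_i(x_0),f_i(y)\}\quad(i\notin A).\tag{4.1}$$
Then $x_0$ is $a$-critical and $\varphi_a(y)<0=\varphi_a(x_0)$, contrary to Lemma 4.1.

(c) ⇒ (d): Let $x_0$ be a Kuhn-Tucker point of $(\mathrm{VOP})_A$, and let $y\in S_1$ satisfy $f_A(y)\leqq f_A(x_0)$. Choose $a$ as in (4.1). The set $X(a)$ contains $x_0$ and $y$, and it is connected by Lemma 4.2. Its subset $\{f_A=a_A\}$ is closed, and by (c) it is open in $X(a)$. Hence $f_A(y)=f_A(x_0)$.

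(b) ⇒ (d) (under the assumptions of (3)): Let $x_0$ be a Kuhn-Tucker point of $(\mathrm{VOP})_A$. Suppose that $y\in S_1$, $f_A(y)\leqq f_A(x_0)$ and $f_{i_0}(y)<f_{i_0}(x_0)$ for some $i_0\in A$. Among the elements of $\Lambda(x_0)$ whose support lies in $A$ and contains $i_0$, choose one, $\lambda$, with minimal support $A'$.

Let $B=\{i\in A':f_i(y)=f_i(x_0)\}$, so that $i_0\notin B$. By (b), $x_0$ is weakly efficient for $(\mathrm{VOP})_{A'}$. It follows that $B\ne\emptyset$ and that $y$ is locally weakly efficient for $(\mathrm{VOP})_B$. By Theorem 3.1, $y$ is a Kuhn-Tucker point of $(\mathrm{VOP})_{B'}$ for some $B'\subset B$. By (b) it is weakly efficient for that problem, and so is $x_0$, which has the same value of $f_{B'}$. Theorem 3.1 then gives $\lambda'\in\Lambda(x_0)$ with support in $B'$.

In the present case (2.1) is a system of linear equations in $(\lambda,r)$. Take the largest $t$ with $\lambda-t\lambda'\geqq0$. After normalisation, $\lambda-t\lambda'$ belongs to $\Lambda(x_0)$. Its support contains $i_0$ and is strictly smaller than $A'$, a contradiction. ∎

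**COROLLARY 4.1.** *Let $S_1$ be connected. Suppose that, for every nonempty $A\subset I$, each Kuhn-Tucker point $x_0$ of $(\mathrm{VOP})_A$ is an isolated point of $\{y\in S_1:f_A(y)\leqq f_A(x_0)\}$. Then each such $x_0$ is the only point of this set.*

PROOF. Condition (LC) holds. Given $y$ in the set, choose $a$ as in (4.1). The connected set $X(a)$ contains $y$ and has the isolated point $x_0$. Hence $y=x_0$. ∎

**REMARK 4.1.** Let the data be of class $C^2$ and let $S=\mathbb R^n$. The hypothesis of Corollary 4.1 then follows from the usual second-order condition (compare [23]). This condition requires, at each Kuhn-Tucker point $x_0$ of each $(\mathrm{VOP})_A$, that the Hessian of a Lagrangian $\sum_{i\in A}\lambda_if_i+\sum\mu_jg_j+\sum r_sh_s$ which is stationary at $x_0$ be positive on the nonzero vectors $d$ with
$$f_A'(x_0)d\leqq0,\qquad g'_{J_0(x_0)}(x_0)d\leqq0,\qquad h'(x_0)d=0.$$
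Indeed, if $x_0$ were not isolated, a limiting direction $d$ would satisfy these relations, and Taylor's formula would make the Hessian nonpositive on $d$. Thus global efficiency can be established from derivatives at the Kuhn-Tucker points alone.

For two nondegenerate objectives we obtain a criterion for the full problem by itself.

**THEOREM 4.2.** *Let $m=2$ and $S=\mathbb R^n$, let the inequality constraints be absent, and let $f$ and $h$ be of class $C^2$. Assume that $S_1$ is connected and that $f_1|_{S_1}$ and $f_2|_{S_1}$ are Morse functions with no common critical point. Then the following statements are equivalent:*

(a) *Every Kuhn-Tucker point of* (VOP) *is efficient.*

(b) *Every $x\in S_1$ with $\Lambda(x)\ne\emptyset$ is locally weakly efficient for* (VOP).

PROOF. By $(\mathrm H_2)$, $S_1$ is a $C^2$ manifold.

(a) ⇒ (b): We need only consider a critical point $x$ of one objective, say $f_1$. By the implicit function theorem, $x$ is a limit of critical points of $f_1+\varepsilon f_2$ on $S_1$ as $\varepsilon\downarrow0$. These are Kuhn-Tucker points, so they lie in the closed set $W$. Hence $x\in W$.

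(b) ⇒ (a): Let $x$ be a critical point of $f_1$ which is not a local minimiser. The directions on which its Hessian is negative form a nonempty open symmetric cone. The differential of $f_2$ on $S_1$ does not vanish at $x$, so it is negative on one of these directions. Both objectives decrease along a curve with this direction, contrary to (b). The same argument applies to $f_2$. Thus (LC) holds, and Theorem 4.1 (3) gives (a). ∎

The following examples show that the above statements cannot be simplified in the obvious ways.

**EXAMPLE 4.1.** Theorem 4.2 is false for three objectives. Let $S_1$ be the unit circle, with angle $\theta$, and let
$$f_i=\cos(2\theta+2\pi i/3)+\varepsilon\cos\theta\qquad(i=1,2,3).$$
For small $\varepsilon\ge0$ these are Morse functions, no two of which share a critical point. At every $\theta$ one derivative is positive and another is negative. So every feasible point is a Kuhn-Tucker point and is locally efficient. For $\varepsilon=0$ every feasible point is efficient, because $\sum f_i=0$. For $\varepsilon>0$ the point $\theta=\pi$ is better than $\theta=0$ in all three objectives.

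**EXAMPLE 4.2.** In Theorem 4.1 (c) it is not enough to test the Kuhn-Tucker points themselves. Let $S_1=S=[0,2]\times[0,1]$ and
$$f_1=((1-x)^+)^2y+(3-x)y^2,\qquad f_2=-(1+x)y-((x-1)^+)^2.$$
The Kuhn-Tucker points of the two scalar problems are global minimisers. Those of (VOP) are the efficient points $(2,y)$ with $y>0$ and the locally efficient points $(x,0)$ with $x<1$. The latter are not efficient, since $f(x,0)=(0,0)$ and $f(2,0)=(0,-1)$.

**EXAMPLE 4.3.** The convexity of $S$ cannot simply be dropped. Minimise $x$ on the contractible set
$$S=([-1,1]\times\{0\})\cup\{(x,x^2):-1/2\le x\le0\}.$$
The Clarke normal cone at the origin is the vertical axis. So the only Kuhn-Tucker points are $(-1,0)$ and $(-1/2,1/4)$. Both are strict local minimisers, but the second is not a global one.

## 5. The topology of the solution sets

In this section $S_1$ is assumed to be connected only where this is stated. We begin with a description of the neighbourhoods of the solution sets.

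**LEMMA 5.1.** *Let $M=E$ or $M=W$, and let $O\supset M$ be open in $S_1$. Then there is an open lower set $D\supset f(M)$ such that $\{x\in S_1:f(x)\in D\}\subset O$.*

PROOF. The set $f(S_1\setminus O)+\mathbb R^m_+$ is closed by $(\mathrm H_1)$. Let $D$ be its complement. If $x\in M$, $y\in S_1$ and $f(y)\leqq f(x)$, then $y\in M$. Hence $f(M)\subset D$. ∎

The first part of the next theorem holds for every problem satisfying $(\mathrm H_1)$ and $(\mathrm H_2)$. Let us stress that it involves only strictly positive multipliers.

**THEOREM 5.1.** *Let $K$ be the closure of the set of Kuhn-Tucker points of* (VOP). *Then*

(1) *For every open lower set $D\supset f(K)$, the inclusion of $V=\{x\in S_1:f(x)\in D\}$ in $S_1$ is a homotopy equivalence.*

(2) *If every Kuhn-Tucker point of* (VOP) *is weakly efficient, then $W$ is a spine of $S_1$. This applies, in particular, when* (VOP) *is GKT-pseudoinvex-infine at every feasible point.*

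(3) *If every Kuhn-Tucker point of* (VOP) *is efficient and $E$ is closed, then $E$ is a spine of $S_1$.*

PROOF. Parts (2) and (3) follow from (1) and Lemma 5.1. To prove (1) we verify (W).

Let $\xi:(B^q,\partial B^q)\to(S_1,V)$ be continuous. Choose $b$ with $f\circ\xi\leqq b$, and put $Y=X(b+e)$. By compactness there is $\eta\in(0,1)$ such that
$$f(x)+\eta e\in D\quad\text{for all }x\in(K\cap Y)\cup\xi(\partial B^q).\tag{5.1}$$
The compact set $Q=\{x\in Y:f(x)+\eta e\notin D\}$ therefore contains no Kuhn-Tucker point.

Choose $\varepsilon>0$ with $2\varepsilon|\sum_if_i|<\eta$ on $Y$, and put
$$F=f+\varepsilon\Big(\sum_if_i\Big)e.$$
Then
$$x,y\in Y,\quad F(y)\leqq F(x)\quad\Longrightarrow\quad f(y)<f(x)+\eta e.\tag{5.2}$$
If $\lambda\geqq0$ and $\sum\lambda_i=1$, the sum rule and the convexity of the subdifferentials give
$$\sum_i\lambda_i\partial F_i(x)\subset\sum_i(\lambda_i+\varepsilon)\partial f_i(x).$$
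So any point satisfying statement (a) of Theorem 3.1 for $F$ is a Kuhn-Tucker point of (VOP). Hence Corollary 3.1 applies to $F$ and $Q$. Its deformation $H$ lowers $F_1$ on $Q$ by at least some $\delta>0$.

Apply $H$ to $\xi$ repeatedly, $N$ times, where $N\delta$ exceeds the oscillation of $F_1$ on $Y$. Along the path issuing from $x=\xi(p)$ we have $F\leqq F(x)$. By (5.2), any point of this path which lies in $Y$ satisfies $f<b+e$. So the path never leaves $Y$. If $p\in\partial B^q$, it stays in $V$ by (5.1) and (5.2).

By the choice of $N$, one of the successive images of $x$, say $x'$, lies outside $Q$. Thus $f(x')+\eta e\in D$. The last image $x''$ satisfies $F(x'')\leqq F(x')$, so $x''\in V$ by (5.2). This verifies (W). ∎

Theorem 5.1 shows that the feasible set may obstruct the sufficiency of the Kuhn-Tucker conditions, whichever objectives are chosen.

**COROLLARY 5.1.** *Suppose that every Kuhn-Tucker point of* (VOP) *is weakly efficient. Then*

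(1) *If $S_1$ is a compact connected manifold without boundary, every feasible point is weakly efficient.*

(2) *If $f$ is not constant on any connected subset of $W$ with more than one point, then $H^q(S_1)=0$ for all $q\ge m$.*

PROOF. We use Theorem 5.1 and Lemma 2.2.

(1) If $S_1$ has dimension $d$, then $H^d(S_1;\mathbb Z_2)\ne0$. The corresponding Čech group of a proper closed subset of $S_1$ vanishes. Hence $W=S_1$.

(2) The projection $\mathbb R^m\to\mathbb R^m/\mathbb Re$ is one-to-one on $f(W)$. So each compact subset of $W$ is mapped into $\mathbb R^{m-1}$ with zero-dimensional fibres. By Hurewicz's theorem on maps which lower dimension and the countable sum theorem [13], $\dim W\le m-1$. Hence the Čech cohomology of $W$ vanishes in degrees $q\ge m$. ∎

**EXAMPLE 5.1.** The closedness of $E$ is needed in Theorem 5.1 (3), even for two polynomials on a square. Let $S_1=S=[-1,1]^2$, $f_1=x$ and $f_2=y^4-2xy^2$. The set of Kuhn-Tucker points is
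$$\{(-1,0)\}\cup\{(x,y):y^2=x,\ 0<x\le1\}.$$
The minimum of $f_2$ over $y$ is $-(x^+)^2$, so this set is exactly $E$. It has three components. The set $W$ is the tree formed by the edge $x=-1$, the segment $[-1,0]\times\{0\}$ and the arc $y^2=x$.

We now show that this behaviour is excluded by the local condition of Section 4. No closedness of $E$ is assumed.

**THEOREM 5.2.** *Let $S_1$ be connected and let* (LC) *hold. Then*

(1) *The efficient set $E$ is a spine of $S_1$. In particular, $E$ is connected and has the Čech cohomology of $S_1$.*

(2) *If $S,f,g,h$ are semialgebraic, the inclusion $E\subset S_1$ is a homotopy equivalence.*

(3) *The efficient frontier $f(E)$ is contractible.*

PROOF. *Step 1.* We claim that
$$a\in\Omega,\quad a-te_j\in U,\quad 0\le s<t\quad\Longrightarrow\quad a-se_j\in\Omega.\tag{5.3}$$
Assume to the contrary that $a'=a-se_j\notin\Omega$, and take $x\in S_1$ with $f(x)\leqq a-te_j$. Then $x$ minimises $\varphi_{a'}$ with value $0$, and $j\notin I(x,a')$. So $x$ is $a'$-critical. Raising the $j$-th coordinate of $a'$ changes neither the value at $x$ nor the active set. Hence $x$ is $a$-critical and $\varphi_a(x)=0$. By Lemma 4.1, $\min\varphi_a=0$, which contradicts $a\in\Omega$.

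*Step 2.* For $a\in\Omega$ put
$$t_j(a)=\max\{t\ge0:a-te_j\in U\}.$$
This function is positive, and it is locally bounded by $(\mathrm H_1)$. It is upper semicontinuous because $U$ is closed. By (5.3) it equals $\sup\{t:a-te_j\in\Omega\}$, so it is also lower semicontinuous. Therefore
$$T_j(a)=a-\tfrac12t_j(a)e_j$$
defines a continuous map $\Omega\to\Omega$. Let $T=T_m\circ\dots\circ T_1$.

The sequence $T^\nu a$ is nonincreasing and lies in the compact set $\{y\in U:y\leqq a\}$. So it converges to some $\rho(a)\in U$. If $\rho(a)-te_j\in U$ for some $t>0$, then every application of $T_j$ in this sequence would lower the $j$-th coordinate by at least $t/2$, which is impossible. Thus $\rho(a)$ is a minimal point of $U$, that is, $\rho(a)\in f(E)$.

*Step 3.* Let $D\supset f(E)$ be an open lower set, and let $V=\{x\in S_1:f(x)\in D\}$. We verify (W) for $V$.

Let $\xi:(B^q,\partial B^q)\to(S_1,V)$ be continuous. Choose $\eta>0$ with $f(\xi(p))+2\eta e\in D$ for $p\in\partial B^q$, and put
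$$a_0(p)=f(\xi(p))+\eta e\in\Omega.$$
The open sets $\{p:T^\nu a_0(p)\in D\}$ increase with $\nu$, and by Step 2 they cover $B^q$. So for some $\nu$ the map $a_1=T^\nu a_0$ takes all its values in $D$.

Put $a_t=(1-t)a_0+ta_1$. Since $a_1\leqq a_t\leqq a_0$, we have $a_t(p)\in\Omega$ for all $p$, and
$$a_t(p)+\eta e\in D\qquad(p\in\partial B^q).\tag{5.4}$$
Choose $0=s_0<s_1<\dots<s_N=1$ such that $a_{s_{i-1}}<a_{s_i}+\eta e$ on $B^q$ for each $i$.

Initially $f\circ\xi<a_{s_0}$. Suppose that $\xi$ has been deformed to a map satisfying $f<a_{s_{i-1}}$. For this map $\varphi_{a_{s_i}}<\eta$. Lemma 4.2 deforms it to a map satisfying $f<a_{s_i}$, through maps satisfying $f<a_{s_i}+\eta e$. By (5.4), the image of $\partial B^q$ stays in $V$. After $N$ steps we have $f<a_1$, so the whole image lies in $V$.

Hence $V\subset S_1$ is a homotopy equivalence. Lemmas 5.1 and 2.2 now give (1). They also give (2), since $E$ is semialgebraic by the Tarski-Seidenberg theorem.

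*Step 4.* Extend $\rho$ by the identity on $f(E)$, which is disjoint from $\Omega$. We show that $\rho$ is continuous on $\Omega\cup f(E)$. Let $a^i\to a$ in this set. The points $\rho(a^i)$ lie in a compact subset of $U$; let $y$ be one of their cluster points.

If $a\in\Omega$, then $\rho(a^i)\leqq T^\nu a^i$ for large $i$, so $y\leqq T^\nu a$ for every $\nu$. If $a\in f(E)$, then $\rho(a^i)\leqq a^i$, so $y\leqq a$. In both cases $y\leqq\rho(a)$, and the minimality of $\rho(a)$ gives $y=\rho(a)$.

Finally, fix $b\in\Omega$. Move each $y\in f(E)$ linearly to $y+e$, then to the componentwise maximum of $y+e$ and $b$, and then to $b$. After its initial point this path lies in $\Omega$. Composing with $\rho$ gives a contraction of $f(E)$. ∎

**REMARK 5.1.** Property (5.3) is a form of the simple shadedness studied by Benoist [4], to whom the contractibility of the frontier of such sets is due. Steps 2 and 4 give a direct proof of the version needed here. The new points are that this property follows from a local condition at the Kuhn-Tucker points, and that conclusions (1) and (2) hold in the space of decisions.

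**COROLLARY 5.2.** *The efficient set $E$ is contractible in each of the following cases:*

(a) *The hypotheses of Corollary 4.1 hold. In this case $E=W$ and $S_1$ is also contractible.*

(b) *$S_1=S$ is a compact convex semialgebraic set, and the objectives are semialgebraic, of class $C^1$ and pseudoconvex on $S$. This includes linear fractional problems on polytopes with any number of objectives.*

PROOF. (a) Let $x\in W$. By Theorem 3.1, $\Lambda(x)\ne\emptyset$, so Corollary 4.1 gives $X(f(x))=\{x\}$. Hence $E=W$. The map $f$ is one-to-one and proper on this closed set, so $E$ is homeomorphic to the contractible set $f(E)$.

By Lemma 4.2, the point $x$ is a spine of $S_1$. A sufficiently small neighbourhood of $x$ is contractible in $S_1$, and it can be chosen so that its inclusion is a homotopy equivalence. So $S_1$ is contractible.

(b) Describe the feasible set by the constraint $x\in S$ alone. If $y\in S$ and $f_A(y)<f_A(x)$, pseudoconvexity gives $f_A'(x)(y-x)<0$. Then $x$ is not a Kuhn-Tucker point of $(\mathrm{VOP})_A$. Hence (LC) holds, and Theorem 5.2 (2) applies. ∎

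**REMARK 5.2.** Without semialgebraicity, part (2) of Theorem 5.2 fails even for linear objectives. Let $S_1=S$ be the convex hull of the closure $C$ of the curve
$$\{(\cos t,\ \sin t,\ \sin(1/t)):0<t\le\pi/2\},$$
and let $f(x)=(-x_1,-x_2)$. Then $E=C$, which is connected but not path connected. So the notion of a spine in part (1) cannot in general be replaced by homotopy equivalence.
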